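# Fibonacci Bounds on Accessibility and Local Controllability for $N$-Link Horizontal Planar Manipulators with Percussion-Hinged Passive Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how long the Lie brackets and how slow the maneuvers can become when a horizontal planar manipulator has $p$ unactuated joints instead of one. In the model, the first $N-p\ge2$ joints are actuated, and each passive link carries the next at its center of percussion, as in the usual point-mass arm. Two results are proved wherever the actuated links are not all parallel. 1) The manipulator is accessible at any velocity through brackets of degree at most $2F_{p+2}$, where $F_k$ is the $k$-th Fibonacci number. This degree is necessary at the equilibria where all consecutive passive links are perpendicular. 2) The manipulator is small-time locally controllable (STLC) from those equilibria, and its small-time reachable set is comparable to a box with Fibonacci exponents. With bounded torques, a reconfiguration of small size $\delta$ then takes time of order $\delta^{1/(2F_{p+2})}$ in the worst case. It is also shown that STLC with bounded torques fails unless every angle between consecutive passive links is a multiple of $\pi/2$.

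## I. Introduction

An underactuated horizontal manipulator has an uncontrollable linearization at rest, so its local behavior must be read from Lie brackets. The degree of the required brackets matters, because it limits how quickly a small error can be corrected.

Most results concern one unactuated joint. The work in [1], [2] established controllability and planned motions for a three-link arm with a passive last joint. The work in [3] characterized global controllability by actuation of the first joint. Chen and Goodwine [4] proved that an $N$-link arm, $N\ge3$, with one unactuated joint other than the first is accessible from almost any state and STLC from a subset of equilibria. Their spanning brackets have degree at most four, however large $N$ is.

For several unactuated joints, a standard model hinges each passive link at the center of percussion of the preceding passive link. The work in [5] positioned such chains by concatenating rotations and translations. The work in [6], [7] linearized them by dynamic feedback away from singularities. To our knowledge, neither their maximal bracket degree nor their small-time reachable sets have been determined.

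The closest quantitative result is kinematic. The maximal degree of nonholonomy of a car with trailers is a Fibonacci number, attained at right angles [8], [9], and the work in [10] extended the trailer formulas to all Goursat distributions. That argument is reused in one step of Appendix A. It does not settle the question for a system with drift. The input directions may generate all configurations while a momentum stays conserved, and centripetal forces may shorten the required brackets or cancel leading terms.

This paper extends the results of [4] to percussion-hinged arms whose last $p$ joints are unactuated, and finds the exact cost of the extension. Assume that there are at least two actuated links and that they are not all parallel. Then accessibility always holds, but the degree four becomes exactly $2F_{p+2}$ in the worst case, where $F_1=F_2=1$. A twelve-link point-mass arm with two motors has only 24 state variables, yet it needs brackets of degree 288 at its right-angle equilibria. It is nevertheless STLC there, and matching upper and lower bounds on the maneuver time are obtained.

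The proofs use the duality between controllability and observability of Hamiltonian systems [11], graded approximation [12], and the return method [13]. Section II collects the tools and Section III derives the model. Sections IV and V treat accessibility and STLC.

## II. Preliminaries on Nonlinear Controllability

Consider an analytic system
$$\dot x=f(x)+\sum_{i=1}^m g_i(x)u_i. \tag{1}$$
It is *accessible* from $x_0$ if, for every $T>0$, the states reachable within time $T$ have nonempty interior. It is *STLC* from $x_0$ if this interior always contains $x_0$. STLC is understood with a fixed bound on the inputs. The STLC results below hold for every positive bound.

The *degree* of a bracket $B$ is its number of factors. Let $|B|_0,\dots,|B|_m$ count the factors $f,g_1,\dots,g_m$. The bracket is *bad* if $|B|_0$ is odd and the other counts are even. Define
$$D(x)=\min\{L:\text{ the brackets of degree at most }L\text{ span the tangent space at }x\},$$
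with $D(x)=\infty$ if there is no such $L$.

An invertible static feedback preserves the module generated by $f,g_1,\dots,g_m$ over the smooth functions. By the Leibniz rule, it preserves the module generated by the brackets of degree at most $L$. Hence $D$ is invariant under feedback and coordinate changes.

**Theorem 1** (from [14]). *If $D(x_0)<\infty$, then (1) is accessible from $x_0$. Otherwise the set of all states reachable from $x_0$ has empty interior.*

**Theorem 2** (special case of [15]). *If $f(x_0)=0$, $D(x_0)<\infty$, and every bad bracket vanishes at $x_0$, then (1) is STLC from $x_0$.*

All systems below have state $x=(q,\dot q)$ and the form
$$\ddot q=\Gamma(q,\dot q)+\sum_i Y_i(q)u_i, \tag{2}$$
where $\Gamma$ is a quadratic form in $\dot q$. Thus time can be rescaled or reversed, with a corresponding change of input.

**Theorem 3** (from [16]; see also the appendix of [4]). *For (2), let $B$ contain $j$ input fields. If $|B|_0=j-1$, then $B$ has the form $(0,Z(q))$. If $|B|_0=j$, its velocity component vanishes at $\dot q=0$. In all other cases $B$ vanishes at $\dot q=0$.*

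## III. Percussion-Hinged Model

### A. Dynamics

The arm has no gravity, friction or joint limits, and its inertia matrix is positive definite. Torques $\tau$ act at the first $N-p\ge2$ joints. The last $p\ge1$ links are *passive* and are numbered $1,\dots,p$.

Passive link $k$ has mass $m_k>0$ and central moment of inertia $I_k\ge0$. Its center of mass lies on its axis, at distance $l_{c_k}>0$ from its joint. Its *center of percussion* $P_k$ lies on the axis at distance
$$l_k=l_{c_k}+\frac{I_k}{m_kl_{c_k}}.$$
**Throughout the paper, passive link $k+1$ is hinged at $P_k$ for $1\le k<p$.** This holds when the mass of each passive link is concentrated at its far end. It is no restriction when $p=1$. The letter $C$ denotes constants that depend only on the arm and the equilibrium considered.

Let $P_0$ be the position of the first unactuated joint, and let $\theta_k$ be the absolute angle of passive link $k$. Put $e_k=(\cos\theta_k,\sin\theta_k)$ and $n_k=(-\sin\theta_k,\cos\theta_k)$, so that $P_k=P_{k-1}+l_ke_k$.

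Placing the mass $m_kl_{c_k}/l_k$ at $P_k$ and the rest of $m_k$ at $P_{k-1}$ preserves the mass, center of mass and inertia of link $k$. The passive links thus reduce to masses $\mu_k>0$ at $P_1,\dots,P_p$, and a mass at $P_0$ that is counted with the actuated links. Set
$$\nu_k=1/\mu_k,\qquad G_k=\sum_{j\ge k}\mu_jP_j.$$
Lagrange's equation for $\theta_k$ is $n_k\cdot\ddot G_k=0$, that is,
$$\ddot G_k=-\lambda_ke_k,\qquad 1\le k\le p, \tag{3}$$
where $\lambda_k$ is the tension in link $k$.

Call a configuration *regular* if the actuated links are not all parallel. There $P_0$ can be completed by $y\in\mathbb R^{N-p-2}$ to local coordinates for the actuated links. Partial feedback linearization [17] makes $\ddot P_0$ and $\ddot y$ the inputs.

The same equations (3) describe a free *chain* with an additional mass $\mu_0=1$ at $P_0$, on which a force $U\in\mathbb R^2$ acts:
$$\ddot G_0=U. \tag{4}$$
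Here too $\ddot P_0$ can be taken as the input. Hence, near a regular configuration, the arm is feedback equivalent to the chain (3), (4) together with independent double integrators for $y$. The feedback is linear in the inputs, with configuration-dependent coefficients, plus a term quadratic in the velocities.

Set $c_k=\cos(\theta_{k+1}-\theta_k)$ and $s_k=\sin(\theta_{k+1}-\theta_k)$ for $1\le k<p$. Set $c_p=s_p=\lambda_{p+1}=0$ and $G_{p+1}=0$. Differentiating
$$l_ke_k=\nu_k(G_k-G_{k+1})-\nu_{k-1}(G_{k-1}-G_k) \tag{5}$$
twice and projecting on $n_k$ and $e_k$ gives
$$l_k\ddot\theta_k=\nu_ks_k\lambda_{k+1}-\nu_{k-1}s_{k-1}\lambda_{k-1}, \tag{6}$$
$$(\nu_{k-1}+\nu_k)\lambda_k=\nu_{k-1}c_{k-1}\lambda_{k-1}+\nu_kc_k\lambda_{k+1}+l_k\dot\theta_k^2. \tag{7}$$
For $k=1$, read $c_0\lambda_0=-e_1\cdot U$ and $s_0\lambda_0=n_1\cdot U$. Solving (7) from $k=p$ downward gives
$$\lambda_k=\rho_kc_{k-1}\lambda_{k-1}+Q_k, \tag{8}$$
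where $\rho_{p+1}=Q_{p+1}=0$ and
$$\rho_k=\frac{\nu_{k-1}}{\nu_{k-1}+\nu_k(1-\rho_{k+1}c_k^2)}\in(0,1),\qquad Q_k=\mu_{k-1}\rho_k\big(l_k\dot\theta_k^2+\nu_kc_kQ_{k+1}\big).$$

Let $a_k=\rho_1\cdots\rho_k\,c_1\cdots c_{k-1}$. Then $\lambda_k$ equals $-a_k\,e_1\cdot U$ plus a function of the state. When the chain is written in the form (2) with input $U$, the vectors $Y_1G_0,Y_2G_0$ are the standard basis of $\mathbb R^2$, and
$$Y_1G_k=a_k\cos\theta_1\,e_k,\qquad Y_2G_k=a_k\sin\theta_1\,e_k\qquad(k\ge1). \tag{9}$$

### B. Momentum and Energy

For $1\le k\le p$, define the one-forms $\sigma_k=e_k\cdot dG_k$ and $\alpha_k=n_k\cdot dG_k$. The same letters denote their values on a velocity. Then
$$d\alpha_k=-d\theta_k\wedge\sigma_k,\qquad \dot\alpha_k=-\dot\theta_k\sigma_k, \tag{10}$$
where the second identity holds along every motion by (3).

For any velocity and $0\le k\le p$, summation by parts gives
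$$w_k^2:=\sum_{j\ge k}\mu_j|\dot P_j|^2=\dot G_k\cdot\dot P_k+\sum_{j>k}l_j\alpha_j\dot\theta_j. \tag{11}$$
For $j\ge k$, the quantities $|\dot P_j|$, $|\dot G_j|$ and $|\dot\theta_{j+1}|$ are at most $Cw_k$. Therefore
$$w_k\le C\Big(|\dot G_k|+\sum_{j>k}|\alpha_j|\Big). \tag{12}$$

### C. Right-Angle Configuration

A *right-angle equilibrium* is a state of rest with $c_1=\dots=c_{p-1}=0$. Mark its values by a superscript $0$, and define chain coordinates by
$$z_k=\theta_k-\theta_k^0\quad(1\le k\le p),\qquad P_p-P_p^0=z_{p+1}e_p^0+z_{p+2}n_p^0.$$
Give $z_k$ and $\dot z_k$ the weight $F_k$. Give $y$, $\dot y$ and all inputs the weight one.

**Lemma 1.** *After an invertible feedback preserving the form (2), and multiplication of $z_3,\dots,z_{p+2}$ by nonzero constants, the terms of weight at most $F_k$ in the Taylor expansion of $\ddot z_k$ are exactly those of*
$$\Sigma_\beta:\quad\begin{aligned}&\ddot z_1=u_1,\qquad \ddot z_2=u_2,\qquad \ddot z_3=z_1u_2-\beta(z_2u_2+\dot z_2^2),\\ &\ddot z_{k+2}=z_k\ddot z_{k+1}\quad(2\le k\le p).\end{aligned} \tag{13}$$
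*Here $\beta=0$ if $p=1$, and $\beta=1$ otherwise.*

*Proof.* By (6) and (8) with $k=1$, we may take $u_1=\ddot\theta_1$ and $u_2=\lambda_1$ as inputs. Write $\simeq$ for equality up to terms of higher weight. We have $s_k\simeq s_k^0=\pm1$ and $c_k=-s_k^0\sin(z_{k+1}-z_k)$ for $k<p$. All terms of $Q_k$ have weight at least $2F_k$.

Since $F_k<F_{k+1}$ for $k\ge2$, induction in (8) gives, when $p\ge2$,
$$\lambda_2\simeq\rho_2^0\big(s_1^0(z_1-z_2)\lambda_1+\mu_1l_2\dot z_2^2\big),\qquad \lambda_{k+1}\simeq\rho_{k+1}^0s_k^0z_k\lambda_k\quad(2\le k<p).$$
Thus $\lambda_k$ has leading weight $F_{k+1}$. Equations (6) and (3) give
$$\ddot z_{k+1}\simeq-\frac{\nu_ks_k^0}{l_{k+1}}\lambda_k\quad(k<p),\qquad (\ddot z_{p+1},\ddot z_{p+2})=-\nu_p\lambda_p(\cos z_p,\sin z_p).$$
In particular, for $p\ge2$ the leading part of $\lambda_2$ is a nonzero multiple of $(z_1-z_2)\ddot z_2-\dot z_2^2$. Rescaling $u_2,z_3,\dots,z_{p+2}$ in turn gives (13). ∎

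**Remark 1.** For a three-link arm with $p=1$, the weights are $1,1,2$. For a four-link arm with $p=2$, they are $1,1,2,3$. In general, the tension in one link turns the next, while the fraction passed on as tension is proportional to the deviation from a right angle. This product produces the Fibonacci recursion.

## IV. Accessibility of the $N$-Link Model

**Theorem 4.** *A percussion-hinged arm is accessible from every state $x$ with regular configuration, and*
$$D(x)\le2F_{p+2}.$$
*Equality holds at every regular right-angle equilibrium.*

The upper bound requires estimates on how small the tensions can be. Fix an equilibrium $x_0=(q_0,0)$ of the chain. Apply the force $\varepsilon U(t)$ on $[0,1]$, where $U$ is an arbitrary polynomial in $t$ and $\varepsilon$ is small. Each quantity $h$ considered along the motion has an expansion $\sum_d\varepsilon^dh_d(t;U)$. Define $\operatorname{ord}h$ as the least $d$ for which $h_d$ is not identically zero in $(t,U)$, or $\infty$ if there is none. For a vector, take the least order of its components.

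When the degree of $U$ is bounded, $h_d$ is analytic in $t$ and polynomial in the coefficients of $U$. Hence orders add under products of scalar quantities. Also $\operatorname{ord}\dot h\ge\operatorname{ord}h$, with equality if $h$ vanishes at $t=0$. The following lemma is proved in Appendix A.

**Lemma 2.** *At every equilibrium of the chain,*

*(a) $\operatorname{ord}\lambda_k\le1+\sum_{1\le j<k}\operatorname{ord}c_j\le F_{k+1}$ for $1\le k\le p$;*

*(b) $\operatorname{ord}\lambda_{k+1}\le F_{k+1}+\gamma_k$ for $1\le k<p$, where $\gamma_k=\min(\operatorname{ord}c_k,\operatorname{ord}\dot\theta_k)$.*

*Proof of Theorem 4.* The double integrators need only degree two, so by feedback invariance it suffices to treat the chain.

**Lower bound.** In the coordinates of Lemma 1, $f$ does not lower the weight of a function, and each $g_i$ lowers it by at most one. A spanning family must contain a bracket $B$ with $Bz_{p+2}(x_0)\ne0$. This bracket has $j\ge F_{p+2}$ input fields. Its configuration component is nonzero at rest, so it has $j$ drift fields by Theorem 3. Its degree is therefore at least $2F_{p+2}$.

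**Upper bound.** Let $x_0$ be any equilibrium, use the force as input, and put $r=F_{p+2}$. Suppose that a covector $\zeta_0$ annihilates the values at $x_0$ of all brackets with at most $r$ input fields. We show that $\zeta_0=0$.

Transport $\zeta_0$ by the adjoint equation along the motion driven by $\varepsilon U$. The functions $h_B=\langle\zeta,B(x)\rangle$ satisfy
$$\dot h_B=h_{[f,B]}+\varepsilon\sum_iU_ih_{[g_i,B]}.$$
In any time derivative of $h_{g_i}$ at $t=0$, the coefficient of $\varepsilon^j$ involves only brackets with $j+1$ input fields. It vanishes for $j<r$. By analyticity, $\operatorname{ord}h_{g_i}\ge r$.

The chain has Hamiltonian $H-\varepsilon U\cdot P_0$, where $H$ is its kinetic energy. Its flow preserves the symplectic form. This form therefore identifies $\zeta$ with a solution of the variational equation in which the input is not varied. Let $\xi_j$ and $\eta_k$ be the resulting variations of $P_j$ and $\theta_k$, so that
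$$\xi_j=\xi_0+\sum_{k=1}^jl_k\eta_kn_k.$$
In the canonical coordinates associated with $(P_0,\theta)$, the fields $g_i$ are the coordinate fields of the momentum conjugate to $P_0$. Thus $(h_{g_1},h_{g_2})=\pm\xi_0$, and $\operatorname{ord}\xi_0\ge r$.

By (3) and (4), $\sum_{j=0}^k\mu_j\ddot P_j=\varepsilon U+\lambda_{k+1}e_{k+1}$. Taking the variation and projecting on $n_{k+1}$ gives
$$\lambda_{k+1}\eta_{k+1}=n_{k+1}\cdot\sum_{j=0}^k\mu_j\ddot\xi_j,\qquad0\le k<p. \tag{14}$$
We claim that
$$\operatorname{ord}\eta_k\ge r+1-F_{k+2},\qquad 1\le k\le p. \tag{15}$$
For $k=1$ this follows from (14), since $\operatorname{ord}\lambda_1\le1$.

Assume (15) up to some $k<p$. On the right of (14), the terms coming from $\xi_0,\eta_1,\dots,\eta_{k-1}$ have order at least $r+1-F_{k+1}$. The remaining term is
$$\mu_kl_k\Big(c_k(\ddot\eta_k-\dot\theta_k^2\eta_k)+s_k(2\dot\theta_k\dot\eta_k+\ddot\theta_k\eta_k)\Big),$$
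which has order at least $r+1-F_{k+2}+\gamma_k$. Subtract $\operatorname{ord}\lambda_{k+1}$ from these two bounds, using Lemma 2(a) for the first and Lemma 2(b) for the second. Both differences are at least $r+1-F_{k+3}$, which proves (15).

Consequently $\xi_0$ and all $\eta_k$ vanish identically when $\varepsilon=0$. The initial variation is zero, so $\zeta_0=0$.

The brackets with at most $r$ input fields therefore span at $x_0$. By Theorem 3, those of the form $(0,Z(q))$ span the velocity directions, and they have degree at most $2r-1$. Together with the brackets $[f,(0,Z)]=(-Z,*)$, they span at $(q_0,\dot q)$ for every $\dot q$. Hence $D\le2r$, and Theorem 1 gives accessibility. ∎

**Remark 2.** If no two consecutive passive links are perpendicular, Lemma 2(a) gives $\operatorname{ord}\lambda_k\le1$. Then (14) gives $\operatorname{ord}\eta_k\ge r-k$, and the same proof with $r=p+1$ yields $D\le2p+2$ at regular configurations. The exponential growth is thus caused by the right angles.

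## V. Local Controllability of the $N$-Link Model

### A. Reachable Set at Right Angles

Fix a regular right-angle equilibrium $x_0$. Let $\mathcal R(T,\bar\tau)$ be the set of states reachable from $x_0$ at time $T$ with $|\tau|\le\bar\tau$. In the coordinates of Section III, let $\mathcal B(\varepsilon,T)$ be the box
$$|z_k|\le\varepsilon^{F_k},\quad T|\dot z_k|\le\varepsilon^{F_k}\quad(1\le k\le p+2),\qquad |y|\le\varepsilon,\quad T|\dot y|\le\varepsilon.$$

**Theorem 5.** *For a percussion-hinged arm at a regular right-angle equilibrium, there are $C,\varepsilon_0>0$ such that, whenever $0<\bar\tau T^2\le\varepsilon_0$,*
$$\mathcal B(\bar\tau T^2/C,\,T)\subset\mathcal R(T,\bar\tau)\subset\mathcal B(C\bar\tau T^2,\,T).$$
*In particular, the arm is STLC from this equilibrium.*

A *nonsingular loop* is a bounded control on $[0,1]$ that steers the origin to itself and at which the endpoint map has a surjective differential. The next lemma is proved in Appendix B.

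**Lemma 3.** *The systems $\Sigma_0$ and $\Sigma_1$ have nonsingular loops for every $p$.*

*Proof of Theorem 5.* The double integrators clearly satisfy the stated bounds, so we omit them. The rescaling in Lemma 1 affects only the constants. Substitute
$$z_k(t)=\varepsilon^{F_k}\hat z_k(t/T),\qquad u(t)=\varepsilon T^{-2}\hat u(t/T).$$
The time $T$ cancels because the system has the form (2). By Lemma 1, the equations for $\hat z$ extend analytically to $\varepsilon=0$, where they equal $\Sigma_\beta$.

Apply the implicit function theorem at the loop of Lemma 3, with $\varepsilon$ as a parameter. For all small $\varepsilon$, a fixed neighborhood of the origin is reached at time one, with uniformly bounded controls and states. In the original variables these motions have $|u|\le C\varepsilon/T^2$ and $|\dot q|\le C\varepsilon/T$. Hence, for some $C_1\ge1$, every state of $\mathcal B(\varepsilon/C_1,T)$ is reached with $|\tau|\le C_1\varepsilon/T^2$. Taking $\varepsilon=\bar\tau T^2/C_1$ proves the first inclusion.

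For the second inclusion, take $\varepsilon=\bar\tau T^2$. The kinetic energy $K$ of the arm satisfies $\dot K\le C\bar\tau\sqrt K$, so $|\dot q|\le C\bar\tau T$. For small $\varepsilon$ the motion stays in the chart, and $|u|\le C(\bar\tau+|\dot q|^2)$ gives $|\hat u|\le C$. Solutions of the triangular system (13) with such inputs are uniformly bounded on $[0,1]$. By Gronwall's inequality, so are those of its $O(\varepsilon)$ perturbation. This proves the second inclusion. ∎

**Corollary 5.1.** *Let $T^*(\delta)$ be the infimum of the times within which every equilibrium at distance at most $\delta$ from a given regular right-angle equilibrium can be reached with $|\tau|\le\bar\tau$. For small $\delta$,*
$$C^{-1}\,\delta^{1/(2F_{p+2})}\le\sqrt{\bar\tau}\;T^*(\delta)\le C\,\delta^{1/(2F_{p+2})}.$$

*Proof.* All these equilibria lie in $\mathcal B(C\delta^{1/F_{p+2}},T)$ for every $T$, and one of them has $|z_{p+2}|\ge\delta/C$. Apply the two inclusions. ∎

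One of the slowest maneuvers is simply a translation of all passive links, perpendicular to the last one.

### B. A Lower Bound without Torque Limits

The same exponents constrain arbitrarily strong motors and arbitrarily long maneuvers.

**Theorem 6.** *Consider any motion of a percussion-hinged arm on $[0,T]$ that starts at a right-angle equilibrium. With $K$ its kinetic energy,*
$$|z_k(T)|\le\Big(C\,T\int_0^TK\,dt\Big)^{F_k/2},\qquad1\le k\le p+2.$$

*Proof.* The quantity $T\int_0^TK\,dt$ is invariant under rescaling of time, so assume $T=1$. Put $W_k=\|w_k\|_{L^2}$. Then $W_0\ge W_1\ge\dots\ge W_p$ and $W_0^2\le C\int_0^1K\,dt$. By (10) and the Cauchy–Schwarz inequality, every motion from rest satisfies
$$\sup|\theta_k-\theta_k^0|\le CW_{k-1},\qquad\sup|\alpha_k|\le CW_{k-1}W_k. \tag{16}$$

Let $2\le k\le p$. Rigidity of link $k$ gives
$$e_k\cdot\dot P_k=e_k\cdot\dot P_{k-1}=\nu_{k-1}(c_{k-1}\sigma_{k-1}+s_{k-1}\alpha_{k-1}-\sigma_k).$$
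Insert this and $\dot G_k=\sigma_ke_k+\alpha_kn_k$ into (11), and discard the nonpositive term $-\nu_{k-1}\sigma_k^2$. The result is
$$w_k\le C\Big(|c_{k-1}|w_{k-1}+\sum_{j\ge k-1}|\alpha_j|\Big).$$
Since $c_{k-1}$ starts at zero, (16) gives $|c_{k-1}|\le CW_{k-2}$. Therefore
$$W_k\le CW_{k-1}W_{k-2},$$
and induction gives $W_k\le(CW_0)^{F_{k+1}}$ for $0\le k\le p$.

For $k\le p+1$, the claim follows from $|z_k|\le CW_{k-1}$. Finally, $\dot z_{p+2}=\nu_p(\alpha_p\cos z_p+\sigma_p\sin z_p)$, so $|z_{p+2}|\le CW_{p-1}W_p$. This gives the exponent $F_p+F_{p+1}=F_{p+2}$. ∎

**Remark 3.** The motions constructed for Theorem 5 have $T\int_0^TK\,dt\le C\varepsilon^2$. At a regular right-angle equilibrium, none of the exponents in Theorem 6 can therefore be increased.

### C. Other Equilibria

The exponential bracket degree disappears at oblique angles by Remark 2, but so does STLC. The obstruction is a quadratic drift, a mechanism studied systematically for single-input systems in [18].

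**Theorem 7.** *A percussion-hinged arm with bounded torques is not STLC from any equilibrium at which some angle between consecutive passive links is not a multiple of $\pi/2$.*

*Proof.* Let $j$ be the largest index with $c_j^0s_j^0\ne0$. Put $k=j+1$, so that $c_k^0s_k^0=0$. Consider a motion of duration $T$ with $\varepsilon=\bar\tau T^2$ small, and rescale it to $[0,1]$. The energy estimate in the proof of Theorem 5 gives $W_0\le C\varepsilon$.

Put $\bar\alpha=\sum_{i\ge j}\sup|\alpha_i|$. By (16), the angles change by $O(\varepsilon)$ and $\bar\alpha\le C\varepsilon W_j$. By (12), $W_j\le C(\|\sigma_j\|_{L^2}+\bar\alpha)$. Thus $\bar\alpha\le C\varepsilon\|\sigma_j\|_{L^2}$ for small $\varepsilon$.

Differentiate (5) once and insert $\dot G_i=\sigma_ie_i+\alpha_in_i$. The projections and elimination that gave (6) and (8) now give, for $i>j$,
$$\sigma_i=\rho_ic_{i-1}\sigma_{i-1}+O(\bar\alpha),\qquad l_i\dot\theta_i=\nu_{i-1}s_{i-1}\sigma_{i-1}-\nu_is_i\sigma_{i+1}+O(\bar\alpha),$$
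where $\sigma_{p+1}=0$. Since $c_ks_k=O(\varepsilon)$, equation (10) yields
$$\alpha_k(1)=-\int_0^1\dot\theta_k\sigma_k\,dt=-\big(\kappa+O(\varepsilon)\big)\|\sigma_j\|_{L^2}^2,\qquad\kappa=\frac{\nu_j\rho_k^0c_j^0s_j^0}{l_k}\ne0.$$
Hence $\kappa\alpha_k\le0$ on all states reachable in a sufficiently short time. But $\alpha_k$ is a nonzero linear function of the velocity, so it takes both signs in every neighborhood of the equilibrium. ∎

## VI. Conclusions

At regular configurations of a percussion-hinged arm, accessibility survives any number $p$ of terminal unactuated joints, and STLC survives at right angles. The degree four of [4] is replaced by the sharp worst-case value $2F_{p+2}$. The same number fixes the time needed for a small reconfiguration from a regular right-angle equilibrium.

No claim is made for passive links that violate the percussion condition. Theorems 4 and 5 do not cover configurations with all actuated links parallel. STLC is also left undecided when all angles between passive links are multiples of $\pi/2$ and at least one is $0$ or $\pi$.

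## VII. Appendix

### A. Proof of Lemma 2

**Step 1: brackets on the configuration space.** This step adapts the argument for trailers and Goursat distributions [8]–[10]. Let $\mathcal D_k$ be the common kernel of $\alpha_{k+1},\dots,\alpha_p$. We claim that, for $0\le k\le p$, there are brackets $A,B$ of $Y_1,Y_2$ such that

- $A$ and $B$ lie in $\mathcal D_k$ everywhere;
- their degrees are at most $F_{k+1}$ and $F_{k+2}$, respectively;
- the vectors $AG_k$ and $BG_k$ are independent at $q_0$.

For $k=0$, take $Y_1,Y_2$ and use (9). Suppose the claim holds for some $k<p$.

If a vector $Z\in\mathcal D_k$ has $\sigma_{k+1}(Z)=0$, then (12) shows that it leaves $P_{k+1},\dots,P_p$ fixed. Thus, for $j\ge k+2$, both $d\theta_j$ and $\sigma_j$ restrict to multiples of $\sigma_{k+1}$ on $\mathcal D_k$. By (10),
$$\alpha_j([A,B])=(d\theta_j\wedge\sigma_j)(A,B),\qquad j\ge k+1. \tag{17}$$
This vanishes for $j\ge k+2$, so $[A,B]$ lies in $\mathcal D_{k+1}$.

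If in addition $d\theta_{k+1}(Z)=0$, then $Z$ also fixes $P_k$, and $ZG_k=0$. Hence no nontrivial combination of $A(q_0)$ and $B(q_0)$ is annihilated by both $d\theta_{k+1}$ and $\sigma_{k+1}$. It follows that (17) is nonzero at $q_0$ for $j=k+1$. It also follows that $\sigma_{k+1}$ is nonzero at $q_0$ on one of $A,B$. This field and $[A,B]$ form the pair for $k+1$.

**Step 2: input terms cannot cancel.** Let $\phi_0,\phi_1,\phi_2$ be analytic functions of the state. Then
$$\operatorname{ord}(\phi_0+\varepsilon U_1\phi_1+\varepsilon U_2\phi_2)\le1+\operatorname{ord}\phi_i,\qquad i=1,2. \tag{18}$$
Indeed, the coefficient of $\varepsilon^d$ on the left is $\phi_{0,d}+U_1\phi_{1,d-1}+U_2\phi_{2,d-1}$. Each coefficient of a state function is obtained from $U$ by finitely many integrations and products, and depends continuously on $U$ in the $L^1$ norm. The value of a polynomial $U$ at a given time can be changed arbitrarily by polynomial perturbations that tend to zero in $L^1$. If the displayed coefficient vanishes for all $(t,U)$, then $\phi_{1,d-1}$ and $\phi_{2,d-1}$ must therefore vanish too. This proves (18).

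For a function $\psi(q)$, apply (18) to $\ddot\psi$, whose input coefficients are $Y_i\psi$. This gives
$$\operatorname{ord}(Y_i\psi)\ge\operatorname{ord}\psi-1. \tag{19}$$

**Step 3: part (a).** Put $t_k=1+\operatorname{ord}a_k=1+\sum_{1\le j<k}\operatorname{ord}c_j$. One component of $e_1$ is nonzero at $q_0$, so (18) gives $\operatorname{ord}\lambda_k\le t_k$.

By (9) and (19), $Y_{i_1}\cdots Y_{i_j}G_k$ has order at least $t_k-j$ for $j\ge1$. Thus every bracket of $Y_1,Y_2$ of degree less than $t_k$ annihilates $G_k$ at $q_0$. The bracket $A$ of Step 1 does not, so $t_k\le F_{k+1}$.

**Step 4: orders of successive tensions.** We show that
$$\operatorname{ord}\lambda_j\ge\operatorname{ord}\lambda_k\qquad(j>k\ge1). \tag{20}$$
This is trivial for $k=p$. For $k<p$, let $d\ge1$ be the least order of $\dot\theta_{k+1},\dots,\dot\theta_p$. By (6) and (8), the derivative of each of these velocities is a multiple of $\lambda_k$ plus a quadratic form in the same velocities. They start at zero, so $d\ge\min(\operatorname{ord}\lambda_k,2d)$. Hence $d\ge\operatorname{ord}\lambda_k$, and (8) gives (20).

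**Step 5: part (b).**

*Case 1: $\gamma_k=\operatorname{ord}c_k$.* Step 3 gives $\operatorname{ord}\lambda_{k+1}\le t_k+\gamma_k\le F_{k+1}+\gamma_k$.

*Case 2: $\gamma_k=\operatorname{ord}\dot\theta_k<\operatorname{ord}c_k$.* Here $c_k(q_0)=0$, so $\operatorname{ord}s_k=0$. From $\dot c_k=-s_k(\dot\theta_{k+1}-\dot\theta_k)$ we obtain $\operatorname{ord}\dot\theta_{k+1}=\gamma_k$.

Put $d=\operatorname{ord}\lambda_k\le F_{k+1}$, and suppose that $\operatorname{ord}\lambda_{k+1}>d+\gamma_k$. By (20), the same inequality holds for $\lambda_{k+2}$. Equation (6) with index $k+1$ then gives $\operatorname{ord}\ddot\theta_{k+1}=d$, so $\gamma_k=d$. In (7) with index $k+1$, the term $l_{k+1}\dot\theta_{k+1}^2$ now has order exactly $d+\gamma_k$, while every other term has greater order. This is impossible. Therefore $\operatorname{ord}\lambda_{k+1}\le d+\gamma_k\le F_{k+1}+\gamma_k$. ∎

### B. Proof of Lemma 3

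First consider $\Sigma_0$, in which $\ddot z_{k+2}=z_k\ddot z_{k+1}$ for $1\le k\le p$. Apply $u=(1,1)$ on $[0,1]$, starting at the origin. Then $\ddot z_k>0$ for all $k$ and all $t>0$. The linearized system is
$$\ddot\eta_{k+2}=\ddot z_{k+1}\eta_k+z_k\ddot\eta_{k+1},\qquad1\le k\le p, \tag{21}$$
with inputs $\ddot\eta_1,\ddot\eta_2$.

Given any final state of (21), take the solution with zero inputs that ends there. Multiply $\eta_{p+1}$ and $\eta_{p+2}$ by a smooth function equal to zero near $t=0$ and to one near $t=1$. Then recompute $\eta_p,\dots,\eta_1$ successively from (21). The new solution starts at zero and has the given final state. Thus the endpoint map has a surjective differential at $u=(1,1)$. The reachable set has nonempty interior, so $D(0)<\infty$ by Theorem 1.

Next give $z_k$ and $\dot z_k$ the bidegree $b_k\in\mathbb Z^2$, where
$$b_1=(1,0),\qquad b_2=(0,1),\qquad b_{k+2}=b_k+b_{k+1}.$$
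In $\Sigma_0$, the drift preserves bidegrees and $g_i$ lowers them by $b_i$. A bracket $B$ can therefore be nonzero at the origin only if $(|B|_1,|B|_2)=b_k$ for some $k$. Since $\det(b_k,b_{k+1})=\pm1$, no $b_k$ has two even entries. All bad brackets vanish at the origin, and $\Sigma_0$ is STLC by Theorem 2.

The dilations $(z_k,u)\mapsto(R^{F_k}z_k,Ru)$ preserve $\Sigma_0$, so every state is reachable from the origin. By time reversal, every state can be steered to the origin. Follow the control $u=(1,1)$ by such a return, and rescale the total time to one. The flow of the return is a diffeomorphism, so the result is a nonsingular loop for $\Sigma_0$.

By the implicit function theorem, $\Sigma_\beta$ has a nonsingular loop for some small $\beta>0$. Multiply $u_1$ by $R$ and each $z_k$ by $R^{b_{k,1}}$, where $b_{k,1}$ is the first entry of $b_k$. This transforms $\Sigma_\beta$ into $\Sigma_{R\beta}$. Taking $R=1/\beta$ gives a nonsingular loop for $\Sigma_1$. ∎

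## References

[1] H. Arai, K. Tanie, and N. Shiroma, "Nonholonomic control of a three-DOF planar underactuated manipulator," *IEEE Trans. Robot. Autom.*, vol. 14, 1998.

[2] K. M. Lynch, N. Shiroma, H. Arai, and K. Tanie, "Collision-free trajectory planning for a 3-DOF robot with a passive joint," *Int. J. Robot. Res.*, vol. 19, 2000.

[3] K. Kobayashi and T. Yoshikawa, "Controllability of under-actuated planar manipulators with one unactuated joint," *Int. J. Robot. Res.*, vol. 21, 2002.

[4] T. Chen and B. Goodwine, "Controllability and accessibility results for $N$-link horizontal planar manipulators with one unactuated joint," arXiv:1907.13091, 2019.

[5] N. Shiroma, H. Arai, and K. Tanie, "Nonholonomic motion planning for coupled planar rigid bodies with passive revolute joints," *Int. J. Robot. Res.*, vol. 21, 2002.

[6] A. De Luca and S. Iannitti, "Dynamic feedback linearization of an XYnR planar underactuated robot with $n$ passive joints," *Journées Doctorales d'Automatique*, Toulouse, pp. 281–287, 2001.

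[7] S. Iannitti and A. De Luca, "Dynamic feedback control of XYnR planar robots with $n$ rotational passive joints," *J. Robotic Systems*, vol. 20, 2003.

[8] F. Luca and J.-J. Risler, "The maximum of the degree of nonholonomy for the car with $n$ trailers," *IFAC Symposium on Robot Control*, 1994.

[9] F. Jean, "The car with $n$ trailers: characterization of the singular configurations," *ESAIM Control Optim. Calc. Var.*, vol. 1, 1996.

[10] W. Pasillas-Lépine and W. Respondek, "On the geometry of Goursat structures," *ESAIM Control Optim. Calc. Var.*, vol. 6, 2001; arXiv:math/9911101.

[11] A. J. van der Schaft, "Controllability and observability for affine nonlinear Hamiltonian systems," *IEEE Trans. Autom. Control*, vol. 27, 1982.

[12] R. M. Bianchini and G. Stefani, "Graded approximations and controllability along a trajectory," *SIAM J. Control Optim.*, vol. 28, 1990.

[13] J.-M. Coron, *Control and Nonlinearity*. American Mathematical Society, 2007.

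[14] H. J. Sussmann and V. Jurdjevic, "Controllability of nonlinear systems," *J. Differential Equations*, vol. 12, 1972.

[15] H. J. Sussmann, "A general theorem on local controllability," *SIAM J. Control Optim.*, vol. 25, 1987.

[16] A. D. Lewis and R. M. Murray, "Configuration controllability of simple mechanical control systems," *SIAM J. Control Optim.*, vol. 35, 1997.

[17] M. W. Spong, "Partial feedback linearization of underactuated mechanical systems," *IEEE/RSJ Int. Conf. Intelligent Robots and Systems*, 1994.

[18] K. Beauchard and F. Marbach, "Quadratic obstructions to small-time local controllability for scalar-input differential systems," arXiv:1705.07991, 2017.
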